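# Lag selection in neural network autoregressions: a sharp divide between the first and the second order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of testing the order $p$ of a nonlinear autoregression with independent Gaussian innovations is studied. The level is required to hold for neural networks of any width and any weights, and the innovation variance is only known to exceed a given positive bound. Under the alternative, a further term with coefficient $\beta$ is added to a bounded regression function of order $p$. If this term is linear in an omitted lag, the smallest coefficient detectable from $T$ observations is of order $T^{-1/2}$ for $p=1$ and of order $(\log T)^{-1/2}$ for every $p\ge2$. If $p\ge2$ and the term is a polynomial in bounded functions of single lags, there is a fixed interval of coefficients on which no test has power above its size, at any sample size. The lower bounds rest on an exact construction by which a second order model passes information along the series without altering the law of the observations.

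*Keywords:* Artificial neural networks; Lag selection; Conditional independence; Minimax testing

## 1. Introduction

Fitting a neural network to a time series starts with the choice of the lags to be used as inputs. White and Racine (2001) based the choice of inputs on the mean squared partial derivatives of the fitted network. La Rocca and Perna (2005) extended their test to dependent data, calibrated it by subsampling, and tried it on the choice between one and two lags in an autoregression with Gaussian innovations. Their theory holds for a fixed network which represents the regression function. Horel and Giesecke (2020) let the network grow, for independent data and a smooth regression function. Kernel methods of lag selection also rely on smoothness (Cheng and Tong, 1992; Tschernig and Yang, 2000). Yet networks are used because little is known about that function. It is therefore natural to ask whether a lag can be shown to be relevant, in the sense that *no* network on the remaining lags accounts for the data.

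For independent data, Shah and Peters (2020) proved that a test of conditional independence which is valid for all absolutely continuous null laws has no power. Related results are in Neykov et al. (2021), Kim et al. (2022) and Boeken et al. (2026), and Bodik and Pasche (2024) discuss a version for Granger causality. Uniformly valid tests for time series accordingly assume that certain regressions can be estimated fast enough (Wieck-Sosa et al., 2025; see also Shi and Shah, 2026). The argument of Shah and Peters does not decide our question, because it writes one variable into the distant digits of another. In an autoregression with Gaussian innovations, the distant digits of each observation are almost uniform and independent of the past, whatever the regression function. To our knowledge it was not known whether this standard model permits valid lag selection.

We show that the answer depends on the order. Table 1 gives the smallest detectable $|\beta|$ when a term in a lag $j>p$ is added to a bounded regression function of order $p$. Tests must keep their level over all networks, with an innovation variance which is bounded below but not known exactly.

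**Table 1.** Order of the smallest detectable coefficient

| Added term | $p=1$ | $p\ge2$ |
|---|---|---|
| $\beta Y_{t-j}$ | $T^{-1/2}$ | $(\log T)^{-1/2}$ |
| $\beta\tanh Y_{t-j}$ | $T^{-1/2}$ | bounded away from $0$ |

Thus a small linear effect is detected with about $\beta^{-2}$ observations when one lag is retained, with no smoothness assumption. It takes a number of observations exponential in $\beta^{-2}$ when two are retained.

Section 2 sets out the models. Section 3 gives the impossibility theorem for bounded effects. In Section 4 we obtain the logarithmic rate and a test which attains it, and in Section 5 we treat the first order. Section 6 contains some remarks, and all proofs are in Appendix A.

## 2. The data generating process and the null hypothesis

Let $X_t=(Y_{t-1},\dots,Y_{t-p})$. We observe $Y_1,\dots,Y_T$, and the null hypothesis is
$$Y_t=g(X_t)+\sigma\varepsilon_t, \tag{1}$$
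where $\varepsilon_t$ is standard normal and independent of the past. A network is a function
$$f(z)=c_0+\sum_{i=1}^r\frac{c_i}{1+\exp(-a_i'z-a_{i0})},\qquad z\in\mathbb R^p,$$
with arbitrary width $r$ and arbitrary weights.

Fix $\sigma_0\in(0,1)$. We use two versions of the null hypothesis.

* $\mathcal N_p$ consists of the stationary laws of (1) with $g$ a network and $\sigma_0\le\sigma\le1$.
* $\mathcal M_p$ consists of all laws which satisfy (1) for $t>p$, with $g$ Borel, $\sigma\ge\sigma_0$ and any law of $(Y_1,\dots,Y_p)$.

Our lower bounds hold for the small class $\mathcal N_p$, whose members have bounded analytic regression functions and are geometrically mixing. Our tests are valid on the large class $\mathcal M_p$. A test is a Borel function $\psi:\mathbb R^T\to[0,1]$, and we write
$$\operatorname{size}(\psi)=\sup_{P\in\mathcal N_p}\mathbb E_P\psi .$$

The scale is chosen so that the alternative has unit innovation variance. The condition $\sigma_0<1$ then says that the lower bound is not exactly the true value. It may be as close to it as we wish. Fix also $M\ge1$.

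**Assumption A (Alternative).** $Q$ is the stationary law of
$$Y_t=g_0(X_t)+\beta h_t+\varepsilon_t, \tag{2}$$
where $g_0$ is Borel, $|g_0|\le M$ and $|\beta|\le1/2$.

The added term is of one of two kinds.

**Assumption B (Bounded effect).** For an integer $k\ge1$ and Borel functions $u_1,\dots,u_k:\mathbb R\to[-1,1]$, the term $h_t$ is a fixed polynomial of degree at most $k$ in the variables $u_l(Y_{t-i})$, $1\le i,l\le k$. The absolute values of its coefficients sum to at most one.

**Assumption C (Linear effect).** $h_t=Y_{t-j}$ for a fixed $j>p$.

Up to a constant factor, Assumption B covers every finite sum of products of bounded functions of single lags. The choice $h_t=\tanh Y_{t-j}$ satisfies it with $k=j$. The law $Q$ exists and is unique, by Doeblin's condition under B and by the usual drift criterion under C (Meyn and Tweedie, 1993, Chapters 15 and 16).

## 3. Lag selection beyond the first order

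Our main result says that small bounded effects cannot be detected, whichever lags they involve.

**Theorem 1.** *Let $p\ge2$. There is $\beta_0>0$, depending only on $\sigma_0$, $M$ and $k$, with the following property. If Assumptions A and B hold and $|\beta|\le\beta_0$, then for every $T$ and every test $\psi$,*
$$\mathbb E_Q\psi\le\operatorname{size}(\psi).$$

**Proof.** Given in Appendix A.

**Corollary 2.** *Let $p$ and $Q$ be as in Theorem 1.*

*(a) If an order estimator satisfies $Q(\hat p_T>p)\to1$, then $\sup_{P\in\mathcal N_p}P(\hat p_T>p)\to1$.*

*(b) Consider any relevance measure which vanishes on $\mathcal N_p$, such as the mean squared derivative with respect to a lag $j>p$. If a lower confidence bound for it has coverage at least $1-\alpha$ on $\mathcal N_p$, then under $Q$ it is positive with probability at most $\alpha$.*

**Proof.** Apply Theorem 1 to the indicators of the two events. □

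The mechanism is as follows. Cut the line into very short intervals, attach an independent random label to each, and let $K(y)$ be the label of the interval containing $y$. Once the labels are drawn, $K$ is a deterministic function and may enter $g$. Until two observations fall in the same interval, the values $K(Y_t)$ behave as fresh random variables which the statistician does not see. For instance, with normal labels the second order model
$$Y_t=K(Y_{t-1})+K(Y_{t-2})+\sigma_0\varepsilon_t$$
behaves as a Gaussian moving average.

The point is that $K(Y_{t-1})$ is available both when $Y_t$ is generated and when $Y_{t+1}$ is generated. These two steps share a secret key. We use it to send a message about the remote past through $Y_t$, while keeping the conditional law of $Y_t$ exactly the normal law prescribed by (2). The message has to survive the Gaussian noise, be read by a step which does not know the mean of $Y_t$, and be passed on again. Lemma A.1 achieves all of this without approximation error.

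Several ingredients have a history. The use of fine digits and of the absence of collisions comes from the hardness proofs cited above. Keyed messages which preserve the law of their carrier are the subject of steganography (Hopper et al., 2002; Cachin, 2004). Evans (2021) uses shared hidden variables to create dependence between nonadjacent vertices of a graph. Exact simulation from series with nonnegative coefficients is the method of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

## 4. A test procedure for linear effects

A linear effect is occasionally large, and $p$ noisy observations of ordinary magnitude cannot carry an arbitrarily strong message. This yields an inequality which every null model obeys, in the spirit of the instrumental inequality of Pearl (1995). The test looks for its violation.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and $\varphi=\varphi_1$. Choose $a_0>M+1$ with $\Pr(|\varepsilon_1|>a_0-M-1)\le1/(8p)$. Put $\varrho=(\sigma_0\sqrt{2\pi})^p/8$ and $C_0=1$. For $i=1,\dots,p+1$ in turn, set
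$$\delta_i=\frac{\varrho\,C_{i-1}}{2p(2a_0)^p},$$
choose $a_i>2M$ with $\Pr(|N(0,4/3)|>a_i-2M)\le\delta_i/(4p+4)$, and set
$$C_i=C_{i-1}\min\{\varphi_\sigma(y):|y|\le a_0+a_i,\ \sigma_0\le\sigma\le4a_0\}.$$
For $\zeta\in\mathbb R^{p+1}$ define an event and a score,
$$\mathcal E=\Big\{\max_{i\le p}|\zeta_i|\le a_0,\ |\zeta_{p+1}|>a_{p+1}\Big\},\qquad S=\sum_{i=1}^{p+1}\delta_i^{-1}I(|\zeta_i|>a_i).$$

Divide the series into $N=\lfloor T/(2j)\rfloor$ blocks of length $2j$. In the block ending at time $t$, evaluate $\mathcal E$ and $S$ at $\zeta=(Y_{t-p},\dots,Y_t)$. Call the block *flagged* if
$$|Y_{t-j}|\ge\sqrt{\log T}\quad\text{and}\quad|Y_{t-j-i}|\le1,\quad i=1,\dots,p.$$
Let $n=\lceil T^{1/4}\rceil$. The test $\psi_T^*$ rejects when all of the following hold:

1. At least $n$ blocks are flagged.
2. $\mathcal E$ occurs in at least half of the first $n$ flagged blocks.
3. The average of $S$ over all $N$ blocks is at most $1/2$.

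**Theorem 3.** *Let $p\ge2$ and let Assumptions A and C hold. There are $c,C>0$, depending only on $\sigma_0,M,p,j$, such that the following hold as $T\to\infty$, uniformly in $g_0$ and $\beta$.*

*(a) If $|\beta|\le c/\sqrt{\log T}$, every sequence of tests satisfies $\mathbb E_Q\psi_T\le\operatorname{size}(\psi_T)+o(1)$.*

*(b) We have $\sup_{P\in\mathcal M_p}\mathbb E_P\psi_T^*\to0$. If $|\beta|\ge C/\sqrt{\log T}$, then $\mathbb E_Q\psi_T^*\to1$.*

**Proof.** Given in Appendix A.

## 5. The first order case

When $p=1$, each observation enters only one later step, so no key is shared. We can then compare times at which $Y_{t-1}$ lies in the same short interval, as in the binned tests of Neykov et al. (2021) and Kim et al. (2022). Here the innovation density supplies the smoothness which those tests assume.

Split $[0,1)$ into $N=\lceil T^{2/3}\rceil$ equal bins. A time $t\in\{j+1,\dots,T\}$ is a *high visit* to a bin if $Y_{t-1}$ lies in it and $Y_{t-j}\ge1$. It is a *low visit* if $Y_{t-1}$ lies in it and $Y_{t-j}\le-1$. Let $n=\lfloor c_1T/N\rfloor$, where $c_1>0$ depends only on $M$ and $j$ and is given in the proof. Put $w_t=1$ at the first $n$ high visits to each bin, $w_t=-1$ at the first $n$ low visits, and $w_t=0$ otherwise. Define
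$$\Delta_T=\sum_t w_tI(Y_t\ge0),\qquad z_\alpha=\sqrt{\tfrac12T\log(2/\alpha)} .$$
The test $\psi_T^\circ$ rejects if every bin has at least $n$ visits of each type and $|\Delta_T|>z_\alpha+T^{5/12}$.

**Theorem 4.** *Let $p=1$, $j\ge2$ and $\alpha\in(0,1)$. Let Assumption A hold with $h_t=Y_{t-j}$ or $h_t=\tanh Y_{t-j}$.*

*(a) For every $T$, $\sup_{P\in\mathcal M_1}\mathbb E_P\psi_T^\circ\le\alpha+T^{-1/12}/\sigma_0$.*

*(b) There is $C$, depending only on $M,j,\alpha$, such that $\mathbb E_Q\psi_T^\circ\ge1-\alpha-o(1)$, uniformly over $g_0$ and $|\beta|\ge C/\sqrt T$.*

*(c) If $\beta\sqrt T\to0$, every sequence of tests satisfies $\mathbb E_Q\psi_T\le\operatorname{size}(\psi_T)+o(1)$.*

**Proof.** Given in Appendix A.

## 6. Some concluding remarks

The null hypothesis of order one, on which La Rocca and Perna (2005) tried their procedure, is exceptional. From order two onwards, independent Gaussian innovations of constant variance do not suffice to test lags at any polynomial rate. A restriction on the network, or other prior information, is needed, and no resampling scheme can replace it. This does not conflict with consistency at a fixed null model, since the networks which defeat a test depend on $T$.

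The results have limits. The constant $\beta_0$ given by the proof is very small, and we have not determined its best value or the width of the networks required. The lower bounds for $p\ge2$ use $\sigma_0<1$ and a bounded $g_0$. We have also left aside sets of retained lags with gaps, such as $\{1,12\}$, for which consecutive steps share no key.

## Appendix A. Proofs

We begin with four standard facts.

**(F1)** Suppose that the $l$-step transition law of a Markov chain dominates $c\nu$ from every state, where $c>0$ and $\nu$ is a probability measure. Then the chain has a unique stationary law, and after $n$ steps the laws obtained from any two initial distributions differ by at most $(1-c)^{\lfloor n/l\rfloor}$ in total variation. This applies to a Gaussian autoregression of order $l$ whose regression function is bounded by $a$, with $c$ depending only on $a,\sigma,l$.

**(F2)** If $g$ is bounded and Borel and $\sigma_0\le\sigma\le1$, the stationary law $P$ of (1) satisfies $\mathbb E_P\psi\le\operatorname{size}(\psi)$.

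Indeed, networks approximate every continuous function vanishing at infinity, uniformly on the whole of $\mathbb R^p$ (van Nuland, 2024). Hence there are uniformly bounded networks $f_i\to g$ almost everywhere. Start all the chains at time $-n$ from one absolutely continuous law. For fixed $n$, their joint densities up to time $T$ converge almost everywhere, and so in total variation by Scheffé's lemma. By (F1), the laws of $(Y_1,\dots,Y_T)$ approach the stationary ones as $n\to\infty$, uniformly in $i$.

**(F3)** If $I_i$ are adapted indicators with conditional probabilities $p_i$, then
$$\Pr\Big(\sum I_i\le m/4,\ \sum p_i\ge m\Big)\le e^{-m/4}.$$
This holds because $\exp\{(1-e^{-1})\sum p_i-\sum I_i\}$ is a supermartingale.

**(F4)** Under A and C, iterating (2) gives $|Y_t-\tilde Y_t|\le2M$, where $\tilde Y_t=\sum_{i\ge0}\beta^i\varepsilon_{t-ij}$ is Gaussian with variance at most $4/3$. For $h_t=\tanh Y_{t-j}$ the same holds with $\tilde Y_t=\varepsilon_t$. The correlation between functions of two jointly normal variables is at most, in absolute value, the correlation of the variables (Gebelein, 1941). Hence the frequency of $\{|\tilde Y_t|>a\}$ along a fixed arithmetic progression of times up to $T$ has variance $O(1/T)$, uniformly in $\beta$.

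### A.1. Random words and positive series

Let $\mathcal C=\{0\}\cup\{1,\dots,k\}^2$. A *letter* is a pair $(c,s)\in\mathcal C\times\{-1,1\}$, and there are $A=2(k^2+1)$ letters. For $\theta\in[-1,1]^{\mathcal C}$ define a law on letters by
$$q_\theta(c,s)=(1+s\theta_c)/A .$$
For a word $w=w_1\cdots w_n$ of length $|w|=n\ge0$, put $q_\theta^w=\prod_iq_\theta(w_i)$ and $x^w=2^{-n}q_\theta^w$.

Let $\mu_\theta(w)=x^w/2$. This is the law of a word whose length is $n$ with probability $2^{-n-1}$ and whose letters are independent with law $q_\theta$. Such a word begins with $v$ with probability $x^v$. Given this event, the rest of the word again has law $\mu_\theta$. Note that
$$\sum_{|v|=n}x^v=2^{-n}\quad\text{for every }\theta. \tag{A.1}$$

A *positive series* is an expression $\sum_wf_wx^w$ with all $f_w\ge0$. For $R\ge1$ its weight is $\|f\|_R=\sum_wf_wR^{|w|}$. Series are multiplied by concatenating words, and their weights then multiply.

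For a polynomial $F(\theta)$, let $[F]$ be the sum of the absolute values of its coefficients. Put $B=A^{2k}$ and $B_R=2B(2AR)^{2k}$.

*Expansion rule.* If $\deg F\le2k$ and $[F]\le a$, then $e^F$ is a positive series with constant term $e^{-Ba}$ and weight at most $e^{B_Ra}$. Its nonconstant part has weight at most $e^{B_Ra}-1$.

To see this, use $\theta_c=\sum_s(As/2)q_\theta(c,s)$ and $1=\sum_{c,s}q_\theta(c,s)$ to write $F=\sum_{|w|=2k}F_wq_\theta^w$ with $|F_w|\le Ba$. Then $F+Ba=\sum_{|w|=2k}(F_w+Ba)q_\theta^w$ is a positive series with no constant term and weight at most $B_Ra$. Expand $e^F=e^{-Ba}e^{F+Ba}$. The coefficients depend measurably on $F$ and $a$.

*Sampling rule.* Suppose that $\sum_wx^w\Lambda_w$ is a probability measure, where the $\Lambda_w$ are nonnegative measures whose masses satisfy $\sum_{w\ne\emptyset}|\Lambda_w|\le1/2$. Then we can sample from it using only the $\Lambda_w$ and a word $H\sim\mu_\theta$.

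If $H=w\ne\emptyset$, draw from $\Lambda_w/|\Lambda_w|$ with probability $2|\Lambda_w|$. In all remaining cases draw from $\Lambda_\emptyset/|\Lambda_\emptyset|$. The first cases contribute $\sum_{w\ne\emptyset}x^w\Lambda_w$. The remaining probability must therefore be $|\Lambda_\emptyset|$, which is at least $1/2$.

### A.2. Two lemmas

**Lemma A.1.** *There are $\gamma,\lambda\in(0,1)$ and a law $\pi$ on a countable set of keys, with $\pi(0)\ge1/2$, which depend only on $\sigma_0,M,k$ and have the following property. Let $m(\theta)=M\theta_0+F(\theta)$, where $\deg F\le k$ and $[F]\le\gamma$. Then there are two Markov kernels:*

* *a sender, which produces a real number $W$ from a word $H$, a key $K$ and the value $\theta_0$;*
* *a receiver, which produces a word $H'$ from a real number $Y$ and the key $K$.*

*For every $\theta$, if $H\sim\mu_\theta$ and $K\sim\pi$ are independent, and $Y=W+\sigma_0\varepsilon$ with an independent standard normal $\varepsilon$, then*
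$$(Y,H')\sim N(m(\theta),1)\otimes\mu_{\lambda\theta}.$$
*Moreover, with $K\sim\pi$, the laws of $W$ given $H$ and $\theta_0$ form a tight family.*

**Proof.** *Step 1: constants.* Let $\tau^2=1-\sigma_0^2$. Apply the expansion rule to
$$\varphi_\tau(z-F)=\varphi_\tau(z)\exp\{(zF-F^2/2)/\tau^2\}$$
with $a=a(z)=\gamma(|z|+1)/\tau^2$, and translate by $M\theta_0$. This gives
$$N(m(\theta),\tau^2)=\sum_wx^w\Gamma_w,$$
where the nonnegative measures $\Gamma_w$ depend only on $F$ and $\theta_0$. Choose $\gamma\in(0,1)$ so small that
$$\int\varphi_\tau(z)\big(e^{B_1a(z)}-1\big)\,dz\le\tfrac14 .$$
Then $\sum_{w\ne\emptyset}|\Gamma_w|\le1/4$. The density of $\Gamma_\emptyset$ at $y$ is $\varphi_\tau(z)e^{-Ba(z)}$ with $z=y-M\theta_0$. It is therefore at least $c_0e^{-y^2/\tau^2}$, where $c_0>0$ depends only on $\sigma_0,M,k$.

Put
$$\eta=\frac1{8A},\qquad R=2A\eta^{-8/\tau^2},\qquad D=B_R(M+1)^2 .$$
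Choose $L\ge D$ with $\sigma_0^{-1}e^{D-L^2/2}\le1/4$, and put
$$L_n=\{L^2+2n\log(1/\eta)\}^{1/2},\qquad\kappa=\min\{\tfrac14,\ \tfrac12c_0e^{-4L^2/\tau^2}\}.$$

The keys are $0$ and the pairs $(v,s)$, where $v$ is a nonempty word and $s=\pm1$. Set $\pi(v,s)=\kappa R^{-|v|}$. These probabilities sum to at most $2\kappa$, so the remaining mass $\pi(0)$ is at least $1/2$. Let $\nu_{n,s}$ be the uniform law on $\{sy:L_n\le y\le L_n+1\}$, and define
$$b=\sum_{v,s}\pi(v,s)x^v,\qquad\nu=\sum_{v,s}\pi(v,s)(1-x^v)\nu_{|v|,s}.$$
By (A.1), neither depends on $\theta$. Also $b\le1/2$ and $b+|\nu|=1-\pi(0)$.

The coefficient of $\nu_{n,s}$ in $\nu$ is at most $\kappa2^{-n}\eta^{8n/\tau^2}$. On the support of $\nu_{n,s}$ we have $y^2\le4L_n^2$, so the density of $\Gamma_\emptyset$ there is at least $2\kappa\eta^{8n/\tau^2}$. Summing over $n\ge1$ gives
$$\nu\le\Gamma_\emptyset/2. \tag{A.2}$$

*Step 2: the sender.* There are three cases.

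* If $K=(v,s)$ and $H$ begins with $v$, use the rest of $H$ and the sampling rule to draw $W\sim N(m(\theta),\tau^2)$.
* If $K=(v,s)$ and $H$ does not begin with $v$, draw $W\sim\nu_{|v|,s}$.
* If $K=0$, use $H$ and the sampling rule to draw $W$ from $\{(1-b)N(m(\theta),\tau^2)-\nu\}/\pi(0)$.

The rule applies in the last case. The measure has mass one, its constant term $\{(1-b)\Gamma_\emptyset-\nu\}/\pi(0)$ is nonnegative by (A.2), and its other terms are at most $2\Gamma_w$.

Averaging over $K$ gives $W\sim N(m(\theta),\tau^2)$, and so $Y\sim N(m(\theta),1)$. Given $H$ and $\theta_0$, the law of $W$ is dominated by
$$\sum_{v,s}\pi(v,s)\nu_{|v|,s}+4\sum_w\Gamma_w .$$
The first term is a fixed finite measure. The density of $\sum_w\Gamma_w$ is at most the integrable function $\varphi_\tau(z)e^{B_1a(z)}$, translated by at most $M$. This proves tightness.

*Step 3: what the key reveals.* Fix $Y=y$. Let $s=-1$ if $y\ge0$ and $s=1$ otherwise. For $|v|=n\ge1$ put $U_v=\kappa^{-1}R^nI(K=(v,s))$. Bayes' formula gives
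$$\mathbb E(U_v\mid Y=y)=x^v+(1-x^v)d_n(\theta),\qquad d_n(\theta)=\frac{(\nu_{n,s}*\varphi_{\sigma_0})(y)}{\varphi(y)}\,e^{m^2/2-ym}, \tag{A.3}$$
where $m=m(\theta)$.

The support of $\nu_{n,s}$ is at distance at least $|y|+L_n$ from $y$. So the fraction in (A.3) is at most $\sigma_0^{-1}\exp(-L_n|y|-L_n^2/2)$. Moreover $[m^2/2-ym]\le(M+1)^2(1+|y|)$. By the expansion rule, $d_n=\sum_wd_{n,w}x^w$ is a positive series whose coefficients depend on $y$ but not on $\theta$. For every $y$,
$$\|d_n\|_R\le\sigma_0^{-1}\exp\{-L_n|y|-L_n^2/2+D(1+|y|)\}\le\eta^n/4. \tag{A.4}$$

*Step 4: exact removal of the bias.* For fixed $(y,K)$ consider the system
$$Z_\emptyset=1,\qquad Z_v=U_v-\sum_wd_{|v|,w}Z_w+\sum_wd_{|v|,w}Z_{vw}\quad(v\ne\emptyset). \tag{A.5}$$
By (A.4), the right side defines a contraction with constant at most $1/2$ in the norm $\sup_vR^{-|v|}|Z_v|$. It preserves the nonempty closed set on which $Z_\emptyset=1$ and
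$$-\eta^{|v|}/\kappa\le Z_v\le2R^{|v|}/\kappa\quad\text{for all }v. \tag{A.6}$$
Indeed, on that set and for $|v|=n\ge1$, the right side is at most $R^n(1+\frac12+\frac12)/\kappa$. Since $U_v\ge0$, it is at least $-\eta^n/(2\kappa)-\eta^n/(4\kappa)$. Hence (A.5) has a unique solution of finite norm, and this solution satisfies (A.6). It is a Borel function of $(y,K)$, being a limit of iterates.

Take conditional expectations in (A.5) given $Y=y$. The means of the $Z_v$ solve the same system with $U_v$ replaced by its mean (A.3). The family $(x^v)$ also solves that system, because
$$x^v+(1-x^v)d_n-d_n+x^vd_n=x^v .$$
By uniqueness,
$$\mathbb E(Z_v\mid Y=y)=x^v\quad\text{for all }v,\ y,\ \theta. \tag{A.7}$$

*Step 5: the receiver.* For words $v,w$ of the same length $n\ge1$, put
$$J(w,v)=\prod_{i=1}^n\Big\{\frac{1-\kappa}A+\kappa I(w_i=v_i)\Big\}-\Big(\frac{1-\kappa}A\Big)^n .$$
Then $J\ge0$ and $\sum_vJ(w,v)=1-(1-\kappa)^n\le n\kappa$. Define
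$$V_w=\Big(\frac{1-\kappa}A\Big)^n+2^n\sum_{|v|=n}J(w,v)Z_v .$$
Since $(1-\kappa)/A+\kappa q_\theta=q_{\kappa\theta}$, (A.7) gives $\mathbb E(V_w\mid Y=y)=q_{\kappa\theta}^w$. By (A.6),
$$0\le(2A)^{-n}-n(2\eta)^n\le V_w\le1+2n(2R)^n\le2(4R)^n .$$

Let $\rho=1/(12AR)$. The numbers $(1-\rho)\rho^{|w|}V_w$, $w\ne\emptyset$, are nonnegative and sum to at most $2\sum_{n\ge1}3^{-n}=1$. The receiver draws a word $H''$ with these probabilities, giving the remaining mass to the empty word. For every $y$ and every word $w$,
$$\Pr(H''=w\mid Y=y)=(1-\rho)\rho^{|w|}q_{\kappa\theta}^w. \tag{A.8}$$

Finally let $\rho'=\rho/(1-\rho)$ and $\lambda=\kappa\rho'$. A word with law $\mu_{\lambda\theta}$ can be generated as follows. Draw its length, mark each position independently with probability $\rho'$, and fill marked positions from $q_{\kappa\theta}$ and the others uniformly. The number of marks has generating function
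$$\frac1{1+\rho'-\rho'z}=\frac{1-\rho}{1-\rho z},$$
so the marked subword has law (A.8). The conditional law of the whole word given its marked subword does not depend on $\theta$. The receiver applies this conditional law to $H''$ and obtains $H'$. Given $Y=y$, the word $H'$ has law $\mu_{\lambda\theta}$ for every $y$, as required. □

**Lemma A.2.** *Let $p\ge2$ and consider the recursion*
$$Y_t=G(X_t,K_{t-1},K_t,\xi_t)+\sigma_0\varepsilon_t,\qquad t\ge1. \tag{A.9}$$
*Here $G$ is Borel, and $K_t\sim\pi$, $\xi_t\sim U(0,1)$ and $\varepsilon_t\sim N(0,1)$, $t\ge1$, are independent of each other and of $(X_1,K_0)$. Suppose that the laws of $G(z,k',K_1,\xi_1)$, as $(z,k')$ varies, form a tight family. Suppose also that, for some law of $(X_1,K_0)$, the process $(Y_t)_{t\ge1}$ is stationary with law $Q$. Then $\mathbb E_Q\psi\le\operatorname{size}(\psi)$ for every $T$ and $\psi$.*

**Proof.** Fix $\omega>0$ and write $\psi_{(n)}=\psi(Y_{n+1},\dots,Y_{n+T})$.

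By tightness there is $a'$ such that, from every state, the event $\{K_t=0,\ |G|\le a'\}$ has probability at least $1/4$. So the conditional law of $(Y_t,K_t)$ dominates a fixed positive multiple of the product of $U(0,1)$ and the point mass at key $0$. Hence (F1) applies to the chain $(X_{t+1},K_t)$ with $l=p$. Choose $n$ such that $\mathbb E\psi_{(n)}\ge\mathbb E_Q\psi-\omega$ for every initial law.

Let $G_a$ be $G$ truncated to $[-a,a]$. Choose $a$ so large that truncation occurs in the first $n+T$ steps with probability at most $\omega$, for every initial law. The truncated chain then satisfies
$$\mathbb E\psi_{(n)}\ge\mathbb E_Q\psi-2\omega \tag{A.10}$$
for every initial law. By the Markov property, (A.10) stays true when $n$ is increased with $a$ fixed. Using (F1), increase $n$ so that for every model (1) with $|g|\le a$ and $\sigma=\sigma_0$, and every initial law, $\mathbb E\psi_{(n)}$ is within $\omega$ of its stationary value.

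Partition $\mathbb R$ into intervals of length $\delta$ and give them independent labels with law $\pi\otimes U(0,1)$. Let $(K(y),\xi(y))$ be the label of the interval containing $y$. Define the random function
$$g(z)=G_a\big(z,K(z_2),K(z_1),\xi(z_1)\big),\qquad z\in\mathbb R^p .$$
Run (1) with this $g$ and $\sigma=\sigma_0$, from independent $N(0,\sigma_0^2)$ initial values. Reveal each label when its interval is first visited by the sequence $Y_{-1},Y_0,Y_1,\dots$. A label revealed in this way is independent of everything generated before it. Hence, until an interval is visited twice, the process can be coupled to equal the truncated chain (A.9), with $(K_t,\xi_t)$ the label of $Y_{t-1}$.

Each observation has conditional density at most $1/\sigma_0$. A repeated visit by time $n+T$ therefore has probability at most $(n+T+2)^2\delta/\sigma_0$, which is below $\omega$ for small $\delta$. So the mean of $\psi_{(n)}$, averaged over the labels, is at least $\mathbb E_Q\psi-3\omega$. Some realization of $g$ attains this bound. It is Borel and bounded by $a$, and its stationary law $P$ has $\mathbb E_P\psi\ge\mathbb E_Q\psi-4\omega$. Apply (F2) and let $\omega\to0$. □

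### A.3. The theorems

**Proof of Theorem 1.** Take $\gamma,\lambda,\pi$ from Lemma A.1 and put $\beta_0=\gamma\lambda^{k^2}$. Define $\theta(t)$ by
$$\theta_0(t)=g_0(X_t)/M,\qquad\theta_{(i,l)}(t)=\lambda^{i-1}u_l(Y_{t-i}).$$
For $|\beta|\le\beta_0$ we have $\beta h_t=F(\theta(t))$, where $\deg F\le k$ and $[F]\le|\beta|\lambda^{-k^2}\le\gamma$. Thus $m(\theta(t))$ is the conditional mean in (2).

At time $t$, apply the receiver to $(Y_{t-1},K_{t-1})$ and call the result $H_t'$. Transform $H_t'$ into a word $H_t$, letter by letter:

* $((i,l),s)$ with $i<k$ becomes $((i+1,l),s)$;
* $((k,l),s)$ becomes $((1,l),s')$, where $s'$ is a fresh random sign with mean $u_l(Y_{t-1})$;
* $(0,s)$ becomes $(0,s')$, where $s'$ is a fresh random sign with mean $g_0(X_t)/M$.

This transformation maps $\mu_{\lambda\theta(t-1)}$ to $\mu_{\theta(t)}$. Now draw a fresh key $K_t$, apply the sender to $(H_t,K_t,\theta_0(t))$ to get $W_t$, and put $Y_t=W_t+\sigma_0\varepsilon_t$. The construction of $W_t$ uses only $X_t$, $K_{t-1}$, $K_t$ and independent randomization, which one uniform variable $\xi_t$ can supply. So the recursion has the form (A.9), and the tightness condition holds by Lemma A.1.

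To start it, draw $(Y_s)_{s<0}$ from $Q$, draw $H_0$ from $\mu_{\theta(0)}$, and apply the sender at time $0$ with a fresh key. Let $\mathcal F_t=\sigma(Y_s:s\le t)$. Suppose that, given $\mathcal F_{t-1}$, the word $H_t$ has law $\mu_{\theta(t)}$, as it does for $t=0$. By Lemma A.1, given $\mathcal F_{t-1}$,
$$(Y_t,H_{t+1}')\sim N(m(\theta(t)),1)\otimes\mu_{\lambda\theta(t)} .$$
So $Y_t$ has the conditional law prescribed by (2). Given $\mathcal F_t$, the word $H_{t+1}'$ has law $\mu_{\lambda\theta(t)}$, and hence $H_{t+1}$ has law $\mu_{\theta(t+1)}$. By induction, $(Y_t)$ has law $Q$. Lemma A.2 completes the proof. □

**Proof of Theorem 3.** (a) Let $\beta_0<1$ be the constant of Theorem 1 for $k=j$. Put $c=\beta_0/3$ and $\ell=2M+2\sqrt{\log T}$. For large $T$ we have $|\beta|\ell\le\beta_0$.

Let $Q'$ be the stationary law of (2) with $Y_{t-j}$ truncated to $[-\ell,\ell]$ in the added term. That term equals $\beta\ell\,u(Y_{t-j})$ with $|u|\le1$. Since $\beta_0$ does not depend on $u$, Theorem 1 gives $\mathbb E_{Q'}\psi_T\le\operatorname{size}(\psi_T)$.

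Start the truncated recursion after time $-T$ from the values of a process with law $Q$, and use the same innovations. The two processes agree up to time $T$ unless $|Y_t|>\ell$ for some $-T-j<t\le T$. By (F4), this has probability at most $2(2T+j)T^{-3/2}$. The truncated regression function is bounded by $M+1$ for all large $T$. By (F1), the law of that recursion on $1,\dots,T$ is therefore within $o(1)$ of $Q'$. Hence $\mathbb E_Q\psi_T\le\mathbb E_{Q'}\psi_T+o(1)$.

(b) Fix a model in $\mathcal M_p$. Let $P_z$ be the law of the next $p+1$ values $\zeta$ when the last $p$ values are $z$, and let $\mathbb E_z$ be its expectation. We claim that
$$P_z(\mathcal E)\le\tfrac14\ \text{ for all }z\qquad\text{or}\qquad\mathbb E_zS\ge1\ \text{ for all }z. \tag{A.11}$$

Suppose that $P_{z^*}(\mathcal E)>1/4$ for some $z^*$. Since $P_{z^*}(|\zeta_1|\le a_0)\le2a_0/(\sigma\sqrt{2\pi})$, we have $\sigma\le4a_0$. Let $\mathcal B=[-a_0,a_0]^p$, and let $\chi(y)$ be the probability that $|\zeta_{p+1}|>a_{p+1}$ given $(\zeta_1,\dots,\zeta_p)=y$. As the order is $p$, the function $\chi$ does not depend on $z$. The density of $(\zeta_1,\dots,\zeta_p)$ is at most $(\sigma_0\sqrt{2\pi})^{-p}$, so
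$$\int_{\mathcal B}\chi(y)\,dy\ge2\varrho .$$

Suppose also that $\mathbb E_zS<1$ for some $z$. Then $P_z(|\zeta_i|>a_i)<\delta_i$ for every $i$. Let $g_i(y_1,\dots,y_{i-1})$ be the conditional mean of $\zeta_i$ under $P_z$. For $i\le p$, let $\mathcal D_i$ be the set of $y\in\mathcal B$ for which $i$ is the first index with $|g_i|>a_i$. This set is a cylinder over its first $i-1$ coordinates. On its base, the density of $(\zeta_1,\dots,\zeta_{i-1})$ is at least $C_{i-1}$, and the conditional probability of $|\zeta_i|>a_i$ is at least $1/2$. Therefore
$$\operatorname{Leb}(\mathcal D_i)\le(2a_0)^p\,2\delta_i/C_{i-1}=\varrho/p .$$
On $\mathcal B\setminus\bigcup_i\mathcal D_i$ the density of $(\zeta_1,\dots,\zeta_p)$ is at least $C_p$, and the integral of $\chi$ over this set is at least $\varrho$. Thus $P_z(|\zeta_{p+1}|>a_{p+1})\ge C_p\varrho\ge\delta_{p+1}$. This contradiction proves (A.11).

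The flag of the block ending at $t$ is known at time $t-p-1$. Given the series up to that time, $\zeta$ has law $P_z$ with $z=X_{t-p}$. By the Azuma–Hoeffding inequality, the rejection probability is at most $e^{-n/8}$ in the first case of (A.11). In the second case it is at most $\exp\{-N/(2S_{\max}^2)\}$, where $S_{\max}=\sum_i\delta_i^{-1}$. Both bounds tend to zero and are free of the model.

For the power, take $C=a_{p+1}+M+2$. We check the three conditions for rejection under $Q$.

Call the block ending at $t$ *regular* if $|Y_{t-2j-i}|\le(\log T)^{1/4}$ for $i=0,\dots,p$. By (F4) and Markov's inequality, at least $N/2$ blocks are regular with probability tending to one. In a regular block, the conditional means of $Y_{t-j-p},\dots,Y_{t-j}$ are bounded by $M_T=M+(\log T)^{1/4}$. Given the series before it, such a block is flagged with probability at least
$$\varphi(1+M_T)^p\,\varphi\big(\sqrt{\log T}+1+M_T\big)=T^{-1/2-o(1)} .$$
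By (F3), condition 1 holds with probability tending to one.

In a flagged block, $Y_{t-p},\dots,Y_{t-1}$ have conditional means bounded by $M+1$. The conditional mean of $Y_t$ is at least $a_{p+1}+2$ in absolute value. So $\mathcal E$ has conditional probability at least $1-\frac18-\Pr(|\varepsilon_1|\ge2)>\frac34$. The probability that condition 1 holds and condition 2 fails is thus at most $e^{-n/8}$.

Finally, $I(|Y_t|>a_i)\le I(|\tilde Y_t|>a_i-2M)$. By (F4) and the choice of the $a_i$, the average of $S$ is at most $1/4+o_p(1)$. This gives condition 3. All these bounds are uniform in $g_0$ and $\beta$. □

**Proof of Theorem 4.** Extend the bins to the cells $[i/N,(i+1)/N)$, $i\in\mathbb Z$. Let $\mathcal G_t$ be generated by the observations before time $t$ and the cell of $Y_t$. Then $I(Y_t\ge0)$ is $\mathcal G_t$-measurable. Since $j\ge2$, $w_t$ is $\mathcal G_{t-1}$-measurable.

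Let $\chi_t(y)$ be the probability that $Y_t\ge0$ given $Y_{t-1}=y$ and the earlier observations. Let $\bar\chi_t$ be its Lebesgue average over the cell of $Y_{t-1}$. Given the observations before it, $Y_{t-1}$ is normal with standard deviation $\sigma\ge\sigma_0$. Its density differs from its cellwise average by at most $N^{-1}\int|\varphi_\sigma'|\le1/(N\sigma_0)$ in $L^1$. As $0\le\chi_t\le1$, it follows that
$$\mathbb E\big|\Pr(Y_t\ge0\mid\mathcal G_{t-1})-\bar\chi_t\big|\le1/(N\sigma_0).$$

So $\Delta_T-\sum_tw_t\bar\chi_t$ is the sum of a martingale, whose increments have conditional range at most one, and a remainder of mean absolute value at most $T^{1/3}/\sigma_0$. By the Azuma–Hoeffding and Markov inequalities,
$$\Pr\Big(\Big|\Delta_T-\sum_tw_t\bar\chi_t\Big|>z_\alpha+T^{5/12}\Big)\le\alpha+T^{-1/12}/\sigma_0, \tag{A.12}$$
both on $\mathcal M_1$ and under $Q$.

(a) Under the null, $\bar\chi_t$ depends only on the bin. If every bin has at least $n$ visits of each type, then $\sum_tw_t\bar\chi_t=0$. The claim follows from (A.12).

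(b) Write $h_t=u(Y_{t-j})$ and let $\Phi$ be the standard normal distribution function. Then $\chi_t(y)=\Phi(g_0(y)+\beta u(Y_{t-j}))$. We have $u(Y_{t-j})\ge1/2$ at high visits and $u(Y_{t-j})\le-1/2$ at low visits. If every bin has at least $n$ visits of each type, then for large $T$
$$\Big|\sum_tw_t\bar\chi_t\Big|\ge nN|\beta|\varphi(M+1)\ge\tfrac12c_1T|\beta|\varphi(M+1).$$
For $|\beta|\ge C/\sqrt T$ and $C$ large enough, this exceeds $2(z_\alpha+T^{5/12})$. In view of (A.12), it remains to show that the visits occur with probability tending to one.

Choose $a>2M$ with $\Pr(|N(0,4/3)|>a-2M)\le1/8$, and consider the times $t=2j,3j,\dots$ up to $T$. By (F4), with probability tending to one, at least $T/(2j)$ of them satisfy $|Y_{t-2j}|\le a$ and $|Y_{t-j-1}|\le a$. For such a $t$, given the series up to $t-j-1$, a visit of a specified type to a specified bin has probability at least $c_2/N$, where
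$$c_2=\Phi(-1-M-a)\,\varphi(1+M+a).$$
Take $c_1=c_2/(8j)$ and apply (F3) with $m=c_2T/(2jN)$, so that $n\le m/4$. The probability that some bin has fewer than $n$ visits of some type is at most $2Ne^{-m/4}+o(1)$, which tends to zero.

(c) Let $Q_0$ be the stationary law of (2) with $\beta=0$. By (F2), $\mathbb E_{Q_0}\psi_T\le\operatorname{size}(\psi_T)$. Start the recursion with $\beta=0$ after time $-T$ from values drawn from $Q$. Up to time $T$, the Kullback–Leibler divergence of $Q$ from the resulting law is $T\beta^2\mathbb E_Qh_t^2$, which tends to zero by (F4). By (F1), the resulting law on $1,\dots,T$ is within $o(1)$ of $Q_0$. Pinsker's inequality completes the proof. □

## References

Bodik, J., Pasche, O.C., 2024. Granger causality in extremes. arXiv:2407.09632.

Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M., 2026. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

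Cachin, C., 2004. An information-theoretic model for steganography. Inform. and Comput. 192, 41–56.

Cheng, B., Tong, H., 1992. On consistent nonparametric order determination and chaos. J. Roy. Statist. Soc. B 54, 427–449.

Evans, R.J., 2021. Dependency in DAG models with hidden variables. In: Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence.

Gebelein, H., 1941. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. Z. Angew. Math. Mech. 21, 364–379.

Hopper, N.J., Langford, J., von Ahn, L., 2002. Provably secure steganography. In: Advances in Cryptology, CRYPTO 2002. Springer, Berlin, pp. 77–92.

Horel, E., Giesecke, K., 2020. Significance tests for neural networks. J. Mach. Learn. Res. 21 (227), 1–29.

Keane, M.S., O'Brien, G.L., 1994. A Bernoulli factory. ACM Trans. Model. Comput. Simul. 4, 213–219.

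Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L., 2022. Local permutation tests for conditional independence. Ann. Statist. 50, 3388–3414.

La Rocca, M., Perna, C., 2005. Variable selection in neural network regression models with dependent data: a subsampling approach. Comput. Statist. Data Anal. 48, 415–429.

Meyn, S.P., Tweedie, R.L., 1993. Markov Chains and Stochastic Stability. Springer, London.

Nacu, Ş., Peres, Y., 2005. Fast simulation of new coins from old. Ann. Appl. Probab. 15, 93–115.

Neykov, M., Balakrishnan, S., Wasserman, L., 2021. Minimax optimal conditional independence testing. Ann. Statist. 49, 2151–2177.

Pearl, J., 1995. On the testability of causal models with latent and instrumental variables. In: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, pp. 435–443.

Shah, R.D., Peters, J., 2020. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist. 48, 1514–1538.

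Shi, J., Shah, R.D., 2026. Conditional independence testing in time series. arXiv:2609.20772.

Tschernig, R., Yang, L., 2000. Nonparametric lag selection for time series. J. Time Ser. Anal. 21, 457–487.

van Nuland, T.D.H., 2024. Noncompact uniform universal approximation. Neural Networks 173, 106181.

White, H., Racine, J., 2001. Statistical inference, the bootstrap, and neural-network modeling with application to foreign exchange rates. IEEE Trans. Neural Networks 12, 657–673.

Wieck-Sosa, M., Haddad, M.F.C., Ramdas, A., 2025. The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.
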